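# Safeguarding Two-Input Systems with Unknown Drift: A Genus Obstruction in Dimension Three and None Above

Claude

*Autonomous unpublished manuscript*

**Abstract.** The safeguarding controller of Cohen and Belta protects a system with unknown drift by feeding back the gradient of a barrier function. It requires the input to act on the constraint at every boundary point. This paper determines how far that requirement can be removed for two bracket-generating inputs. With three states, a suitable barrier makes the same control law safe on every smooth compact set, but a margin to the boundary cannot always be kept. If a boundary component has genus at least two, arbitrarily small drifts destroy the margin of every locally Lipschitz static feedback. For contact systems, such as the unicycle, genus is the only obstruction. With four or more states, a margin can always be kept.

## 1 Introduction

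A controller that learns must act before it has an accurate model, so its safety is often entrusted to a separate mechanism, such as a control barrier function (CBF) [2]. Cohen and Belta [1] gave a mechanism that needs no knowledge of the drift. They add to the learning policy a static term built from the input matrix and the gradient of a Lyapunov-like CBF (LCBF). Their guarantee assumes that the input acts on the barrier everywhere near the boundary of the safe set [1, Assumption 1(3)]. For underactuated systems this is a severe condition. For a unicycle it fails on every ball in the state space, and also when the barrier depends only on position. The relaxation in [1, Remark 2] places a condition on the unknown drift.

In this paper we ask how far the assumption can be removed while keeping both the control law and the ignorance of the drift. We treat two inputs, the smallest number whose Lie brackets can generate new directions. The answer separates two properties: never reaching the boundary, and keeping a positive distance from it. The second bounds both the input and the barrier gradient that enters the convergence estimate of [1, Theorem 2].

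**Related work.** Model-free CBF designs based on funnel control [3, 4] also assume a uniform relative degree. The closest results to ours are the obstructions of Kvalheim and Koditschek [6] and de Sa and Ames [7], which extend Brockett's condition [5]. They imply that continuous static feedback cannot make a given compact set strictly invariant for the unicycle if its Euler characteristic is nonzero. They leave open whether slightly smaller sets can be made invariant, which is all that safety requires. Time-varying feedback avoids Brockett's obstruction [8], whereas our safeguards are static.

Geometrically, we need closed embedded hypersurfaces transverse to a plane field. Flexibility is known for transverse maps and immersions [9, 10], for curves [11], and for certain embeddings in contact manifolds, including those with overtwisted complement [12]. We borrow exhaustion by solid tori from Jones and Yorke [13], plugs from Wilson [14], and the replacement of equilibria by closed orbits from Asimov [15]. Dimension three is exceptional in Asimov's theory too [16].

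**Contributions.** First, for three states, we prove a lower bound against all locally Lipschitz static feedbacks when the boundary has a component of genus at least two (Theorem 1). It applies even when the Euler characteristic vanishes. Second, we show that this criterion is exact for contact systems (Theorem 2), and that forward invariance without a margin is always achievable (Theorem 3). Third, we show that no obstruction exists from four states on (Theorem 4). All positive results use the control law of [1], changing only the barrier.

**Notation.** Gradients are row vectors, $e_1,\dots,e_d$ is the standard basis, and $\Xi^+$ is the pseudoinverse of $\Xi$. We write $\mathrm{Diff}_0$ for the diffeomorphisms of $\mathbb R^d$ obtained from compactly supported isotopies. A *$\delta$-solution* of a vector field $V$ is an absolutely continuous curve with $\|\dot x-V(x)\|\le\delta$ almost everywhere.

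## 2 Preliminaries and Problem Formulation

Consider, on an open subset of $\mathbb R^n$ with $n\ge3$, the system
$$\dot x=f(x)+g(x)u,\qquad u\in\mathbb R^2. \tag{1}$$
The matrix $g=[g_1\ g_2]$ is smooth and known. The drift $f$ is locally Lipschitz and unknown, with $f(0)=0$. The safe set $\mathcal C=\{h\ge0\}$ is compact, $h$ is smooth with zero as a regular value, and $0\in\operatorname{Int}\mathcal C$.

A *barrier* is a smooth function $b:\operatorname{Int}\mathcal C\to(0,\infty)$ that tends to infinity at $\partial\mathcal C$. By compactness, it is a candidate CBF in the sense of [1]. The associated LCBF and safeguarding controller are
$$B=(b-b(0))^2,\qquad k_b=-g^T\nabla B^T. \tag{2}$$
If a feedback $k$ is added to any bounded learning policy, the trajectories of (1) in $\operatorname{Int}\mathcal C$ are $\delta$-solutions of $gk$ for some unknown $\delta$.

**Definition 1.** A locally Lipschitz $k:\operatorname{Int}\mathcal C\to\mathbb R^2$ is a *safeguard* if, for every $\delta$, no $\delta$-solution of $gk$ reaches $\partial\mathcal C$ in finite time. It *keeps a margin* if, for every $\delta$ and compact $K\subset\operatorname{Int}\mathcal C$, all $\delta$-solutions starting in $K$ stay in one compact subset of $\operatorname{Int}\mathcal C$.

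**Problem 1.** Determine for which $(g,\mathcal C)$ a safeguard exists, and for which it can keep a margin.

**Assumption 1.** Near $\partial\mathcal C$, the fields $g_1,g_2$ are linearly independent, and together with their iterated Lie brackets they span $\mathbb R^n$.

**Remark 1.** This assumption does not involve $\nabla h$. Some bracket condition is needed: if $g$ is constant, a drift orthogonal to its image defeats every controller.

## 3 Barriers from Noncharacteristic Sets

Call a compact set $\{h'\ge0\}\subset\operatorname{Int}\mathcal C$ *noncharacteristic* if $h'$ is smooth and $\nabla h'\,g\ne0$ on $\{h'=0\}$. The next lemma is a converse Lyapunov statement in the manner of Conley [17].

**Lemma 1.** *Let $k$ be continuous and $\delta>0$. Suppose the $\delta$-solutions of $V=gk$ from a compact set $K$ stay in a compact subset of $\operatorname{Int}\mathcal C$. Then every compact $K_0\subset\operatorname{Int}K$ lies in the interior of a noncharacteristic set.*

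**Proof.** Let $A$ be the closure of the set reached by these solutions. Let $\psi$ be its indicator function, mollified at scale $\sigma$. For small $\sigma$, $\psi$ equals one on $K_0$ and has compact support in $\operatorname{Int}\mathcal C$.

Let $x\in\operatorname{supp}\psi$ and $\|v-V(x)\|\le\delta/2$. By uniform continuity, for small $\sigma$, segments with velocity $v$ within distance $2\sigma$ of $x$ are $\delta$-solutions. The indicator of $A$ is nondecreasing along them, so $\nabla\psi(x)v\ge0$. Hence $\nabla\psi\,V\ge\frac\delta2\|\nabla\psi\|$. Take $h'=\psi-c$ for a regular value $c\in(0,1)$. ∎

**Lemma 2.** *Suppose every compact subset of $\operatorname{Int}\mathcal C$ lies in the interior of a noncharacteristic set. Then there is a barrier for which (2) keeps a margin. It can be chosen so that $k_b$ vanishes on any given compact $K\subset\operatorname{Int}\mathcal C$.*

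**Proof.** Exhaust $\operatorname{Int}\mathcal C$ by noncharacteristic sets $\mathcal C_i=\{h_i\ge0\}$ with $K\cup\{0\}\subset\operatorname{Int}\mathcal C_1$ and $\mathcal C_i\subset\operatorname{Int}\mathcal C_{i+1}$. Choose thin disjoint collars of their boundaries. In the $i$th collar, let $\beta_i$ be a smooth monotone function of $h_i$, with nonzero derivative on $\partial\mathcal C_i$, extended by zero inside and by one outside. Set
$$B=\sum_i c_i\beta_i^2,\qquad b=1+\sqrt B,\qquad c_i\ge1. \tag{3}$$
Then $b$ is a barrier. On $\partial\mathcal C_i$, a $\delta$-solution satisfies $\dot h_i\ge c_i'\|\nabla h_i\,g\|^2-\delta\|\nabla h_i\|$, where $c_i'$ is a positive multiple of $c_i$. For large $c_i$ this is positive whenever $\delta\le i$, and then $\mathcal C_i$ is invariant. ∎

## 4 Systems with Three States

Throughout this section $n=3$, and $D=\operatorname{im}g$ is the plane field defined near $\partial\mathcal C$.

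### 4.1 The Genus Obstruction

**Theorem 1.** *Suppose $g_1,g_2$ are independent near $\partial\mathcal C$ and some component of $\partial\mathcal C$ has genus at least two. There are a compact $K\subset\operatorname{Int}\mathcal C$ and a constant $c$ such that the following hold for every locally Lipschitz $k:\operatorname{Int}\mathcal C\to\mathbb R^2$ and every $\delta>0$.*

1. *For each $\varepsilon>0$, some Lipschitz drift with $f(0)=0$ and $\|f\|\le\delta$ takes a solution of $\dot x=f+gk$ from $K$ to $\{h\le\varepsilon\}$. In particular, no safeguard keeps a margin.*
2. *If $gk$ is $\Lambda$-Lipschitz with $\Lambda\ge\delta$, some such drift takes a solution from $K$ to $\partial\mathcal C$ in time at most $c\Lambda^2/\delta^3$.*

**Proof.** Choose $\varepsilon_0$ so that $\{0\le h\le2\varepsilon_0\}$ is a collar of $\partial\mathcal C$ on which $g$ has rank two and which avoids the origin. Put $K=\{h\ge\varepsilon_0\}$ and $V=gk$. We may assume $\varepsilon<\varepsilon_0$.

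Suppose no $\delta/2$-solution from $K$ reaches $\{h\le\varepsilon\}$. Lemma 1 gives a noncharacteristic set $\{h'\ge0\}$ containing $\{h\ge2\varepsilon_0\}$ in its interior. The field
$$(\nabla h'g_2)\,g_1-(\nabla h'g_1)\,g_2$$
is tangent to its boundary and nowhere zero there, so every boundary component is a torus.

Let $\Sigma\subset\partial\mathcal C$ have genus at least two. The tori in the collar of $\Sigma$ are together homologous to $\Sigma$, so one of them projects to $\Sigma$ with nonzero degree. By Poincaré duality, this projection injects $H^1(\Sigma;\mathbb R)$, of dimension at least four, into $H^1(\mathbb T^2;\mathbb R)=\mathbb R^2$. This is a contradiction, so such a $\delta/2$-solution exists.

In case 2, $k$ extends continuously past $\partial\mathcal C$. The same argument on a slightly larger set gives a $\delta/2$-solution from $K$ to $\partial\mathcal C$. We shorten it as follows. Extend $V$ from $\mathcal C$ to a $\Lambda$-Lipschitz field on $\mathbb R^3$, sample the solution at times $j/\Lambda$, and tile space by cubes of diameter $\delta/(8\Lambda)$. Follow the solution for one sampling period, jump to the last sample lying in the current cube, and repeat. No cube is used twice, so there are $O(\Lambda^3/\delta^3)$ periods. Spread each jump linearly over the preceding period. This changes the velocity and the value of $V$ by at most $\delta/8$ each. The result is a $3\delta/4$-solution of duration $O(\Lambda^2/\delta^3)$.

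In either case, start the curve at its last visit to $K$. Generic curves in $\mathbb R^3$ are embedded. Smoothing and perturbing with fixed endpoints therefore gives a smoothly embedded $\delta$-solution $\gamma$ that avoids the origin. Define $f(\gamma(t))=\dot\gamma(t)-V(\gamma(t))$ and $f(0)=0$. Extend this Lipschitz map to $\mathbb R^3$ and project its values onto the ball of radius $\delta$. ∎

### 4.2 Spheres and Tori

The plane field $D$ is *contact* where $g_1,g_2,[g_1,g_2]$ are independent. The *characteristic foliation* of a surface is its intersection with $D$, and is singular exactly at tangencies. Every contact manifold is either tight or overtwisted. We use the following results, of which the first three are due to Giroux; see [18] and [19, §§2.5, 4.8].

- **(G1)** A closed oriented surface becomes convex after a small perturbation. It then has a nonempty dividing set $\Gamma$, a union of disjoint circles separating positive from negative regions.
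- **(G2)** Any singular foliation divided by $\Gamma$ becomes the characteristic foliation after an isotopy in any given neighborhood. The oriented characteristic foliation determines the contact structure near the surface.
- **(G3)** In a tight manifold, $\Gamma$ is connected on a sphere and has no contractible component on a torus.
- **(E)** Suppose an open contact 3-manifold is smoothly embedded, preserving orientation, in a connected overtwisted one. If the two cooriented plane fields on it are homotopic, the embedding is isotopic to a contact embedding ([20]; see [21, Corollary 1.4]).

The *standard structure* on $\mathbb R^3$ is the kernel of $\alpha=dz+\rho^2d\varphi$ in cylindrical coordinates. A surface of revolution that avoids the axis is nowhere tangent to it, because $\alpha(\partial_\varphi)=\rho^2$.

**Theorem 2.** *Suppose $D$ is contact near $\partial\mathcal C$. A safeguard that keeps a margin exists if and only if every component of $\partial\mathcal C$ is a sphere or a torus. In that case it can be taken of the form (2), vanishing on any given compact subset of $\operatorname{Int}\mathcal C$.*

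**Proof.** Necessity is Theorem 1. By Lemma 2, it suffices to find, in each thin open collar of a boundary component, a surface that separates the ends and is nowhere tangent to $D$.

Suppose first that the collar is tight, and make its middle surface convex. On a torus, $\Gamma$ cuts the surface into annuli by (G3). It therefore divides a nonsingular foliation with one closed leaf in each annulus, alternately repelling and attracting. By (G2) we obtain the required torus. On a sphere, (G2) and (G3) give a separating sphere with a neighborhood contactomorphic to one of the standard unit sphere.

If the collar is overtwisted, apply (E) to a neighborhood of a standard torus of revolution or of the unit sphere. Both plane fields are trivial bundles over the surface, so their Gauss maps have degree zero and they are homotopic. We reach the same conclusions.

It remains to remove the two tangencies of the unit sphere, at its poles, within a thin outer shell. In the $(\rho,z)$ half-plane, draw an embedded arc in this shell that leaves the north pole upward along the axis, passes around through $\rho>0$, and arrives at the south pole upward along the axis. Lift it with $\dot\varphi\ge0$, taking $\dot\varphi$ so large where $\dot z\le0$ that $\dot z+\rho^2\dot\varphi>0$ throughout.

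Attach to the sphere a thin tube around this arc, rotationally symmetric near its feet. The tube has tangent vectors close to those of the arc, so it is nowhere tangent to $\ker\alpha$. The rest is a surface of revolution avoiding the axis. The resulting torus separates the ends of the collar. ∎

### 4.3 Safety without a Margin

When the genus is large, the drift cannot be stopped at the tangencies. The next result shows that it can be delayed indefinitely.

**Theorem 3.** *Let $n=3$ and let Assumption 1 hold. For every topology of $\mathcal C$, there is a barrier for which (2) is a safeguard, vanishing on any given compact subset of $\operatorname{Int}\mathcal C$.*

**Proof.** Choose disjoint layers $U_i=\{\varepsilon_{i+1}<h<\varepsilon_i\}$ in a thin collar, with $\varepsilon_i\downarrow0$. In $U_i$, put $\phi=\frac12(\varepsilon_i+\varepsilon_{i+1})-h$. Perturb $\phi$ near its zero level so that this surface has finitely many tangencies with $D$, all nondegenerate. Contact points are dense by Assumption 1, so a further small perturbation moves each tangency to a contact point. Surround these points by disjoint balls $N\Subset U_i$ with Darboux coordinates, in which $D=\ker\alpha$.

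For small $a>0$, the implicit function theorem shows that $\{|\phi|\le a,\ \nabla\phi\,g=0\}$ consists of one arc $\gamma$ in each ball. Each arc is transverse to the levels of $\phi$, and hence to $D$. Orient it so that $\alpha(\dot\gamma)>0$.

A spiral with many turns in $N\cap\{z=0\}$ is an embedded arc $\tilde\gamma$ that can be parametrized with $\alpha(\dot{\tilde\gamma})\ge M\alpha(\dot\gamma)$, for any given $M$. The two arcs are isotopic through embedded transverse arcs: shrink each along itself, and use that the vectors with $\alpha>0$ form a connected set.

This isotopy extends to a contact isotopy supported in $N$. Indeed, the value of a contact vector field is determined by its Hamiltonian $H$ and by $dH|_D$, and these can be prescribed freely along an arc transverse to $D$. The resulting map $\Psi$ satisfies $\Psi^*\alpha=\lambda\alpha$ with $\lambda\ge M$ on $\gamma$.

Do this in every ball and set $\phi_i=\phi\circ\Psi^{-1}$. In $\{|\phi_i|\le a\}$, the function $\nabla\phi_i\,g$ vanishes only on the spirals. Since $d\phi$ is a multiple of $\alpha$ along $\gamma$, we have $\|\nabla\phi_i\|=O(1/M)$ there. Choose $M$ so that $i\|\nabla\phi_i\|<a$ on the spirals.

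Now use (3), with $\beta_i$ a smooth step function of $\phi_i$ that has positive derivative on $[-a,a]$ and is locally constant outside a compact subset of $U_i$. For $\delta\le i$, a $\delta$-solution in $\{|\phi_i|\le a\}$ satisfies
$$\dot\phi_i\le i\|\nabla\phi_i\|-c_i'\|\nabla\phi_i\,g\|^2,$$
where $c_i'$ is a positive multiple of $c_i$. By compactness, the right side is at most $a$ when $c_i$ is large. Crossing $U_i$ then takes at least two time units. A solution must cross all but finitely many layers to reach $\partial\mathcal C$. ∎

## 5 Systems with Four or More States

Put $d=n-1\ge3$. We start from the field $g_1$ and modify it in flow boxes so that no $\delta$-solution can pass through them. In such a box $g_1=\partial_s$, with state coordinates $(s,y)\in\mathbb R\times\mathbb R^d$. We first study a model in which the second input direction depends only on $s$.

### 5.1 Plugs and Twisted Curves

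A *plug* on $I=[s_-,s_+]$ is a continuous vector field equal to $\partial_s$ outside a compact subset of $(s_-,s_+)\times A$. The compact set $A\subset\mathbb R^d$ is its *base*. There is a *transition* $y\leadsto y'$ if, for every $\delta>0$, some $\delta$-solution runs from within $\delta$ of $(s_-,y)$ to within $\delta$ of $(s_+,y')$. We call $y'$ an *output*. The *displacement* is the largest value of $\|y-y'\|$.

We use the following elementary properties.

- **(P1)** If $y\leadsto y'$ and either point is outside the base, then $y=y'$. If the base lies in disjoint closed balls, no transition joins two different balls. This holds because, away from the base, a $\delta$-solution crosses the slab almost parallel to $\partial_s$ and cannot return.
- **(P2)** Limits of transitions are transitions, also along uniformly convergent sequences of plugs. This holds because a $\delta$-solution of one field is a $2\delta$-solution of any field within $\delta$ of it.
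- **(P3)** A transition through plugs stacked on consecutive intervals is a composition of transitions. This follows by taking limits of the points where the dividing levels are crossed.
- **(P4)** For a smooth plug with $\dot s=1$, transitions are given by the flow, by Gronwall's inequality. Transitions are also preserved by smooth changes of coordinates.

A smooth curve $Y:I\to\mathbb R^e$ is *twisted* if its values span $\mathbb R^e$ on every subinterval. For $e=d$, a *$Y$-plug* is a plug $\lambda\partial_s+\mu Y(s)$, where $\lambda-1$ and $\mu$ are continuous with compact support in $(s_-,s_+)\times A$. Translations and dilations in $y$ preserve this class.

A *slide along $v$* is a diffeomorphism $y\mapsto y+\phi(y)v$, with $\phi$ smooth, compactly supported, and $\nabla\phi\,v>-1$. We need three facts about slides.

- **(S1)** A slide along $Y(s_0)$ is a uniform limit of flows of smooth $Y$-plugs with $\dot s=1$ and base $\operatorname{supp}\phi$. To see this, run the isotopy $y+a\phi(y)Y(s_0)$, $0\le a\le1$, in a shrinking interval around $s_0$, and replace $Y(s_0)$ by $Y(s)$ in its generator.
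- **(S2)** Each $G\in\mathrm{Diff}_0$ is a finite product of slides along coordinate vectors. Split its isotopy into maps $C^1$-close to the identity, and change one coordinate at a time.
- **(S3)** On any given ball, a linear map of positive determinant agrees with a product of at most $N_d$ coordinate slides, where $N_d$ depends only on $d$. Gaussian elimination factors the map into shears and positive coordinate scalings, whose generating fields can be cut off.

A *steered $r$-frame* is a smooth $\Xi:I\to\mathbb R^{e\times r}$ of rank $r$ with $\Xi'=Yv$, where the row vector $v$ vanishes near the ends of $I$. It solves $\Xi'=Y\kappa\Xi$ for the linear feedback $\kappa=v\Xi^+$.

**Lemma 3.** *Let $Y:I\to\mathbb R^e$ be twisted.*

1. *If $r\le e-1$, any two matrices of rank $r$ are joined by a steered frame.*
2. *If $r\le e-2$, two steered frames with the same endpoints are smoothly homotopic through such frames.*
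3. *If $M'=Y\kappa M$ with $M$ invertible, then $M^{-1}Y$ is twisted.*

**Proof.** The system $\Xi'=Yv$ is controllable on every subinterval. For part 1, take any solution with the required endpoints. For part 2, take the linear homotopy, with parameter $a\in[0,1]$. The rank can drop only in a compact interior subinterval $I_0$.

By controllability and compactness, there are finitely many solutions, vanishing near both ends, whose values span $\mathbb R^{e\times r}$ at each point of $I_0$. Add a small generic combination of them, multiplied by $a(1-a)$ in part 2. Matrices of deficient rank have codimension $e-r+1$, so by transversality they are avoided.

For part 3, suppose $p^TM^{-1}Y=0$ on an interval. Then $(p^TM^{-1})'=-p^TM^{-1}Y\kappa=0$ there. Thus $p^TM^{-1}$ is a constant covector annihilating $Y$, so $p=0$. ∎

### 5.2 Removing an Intersection

A compactly supported flow cannot move a subspace off a complementary subspace. A plug can do so by means of a closed orbit. The following lemma, proved in the Appendix, supplies the orbit when enough directions are available.

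**Lemma 4.** *Let $\mathbb R^d=P\oplus P'$ with $\dim P'\le d-2$. Let $Z:J\to\mathbb R^d\setminus\{0\}$ be twisted and take the values $e_1,\dots,e_d$ and $-\sum_ie_i$ at interior points. Then there are $G\in\mathrm{Diff}_0$ and a $Z$-plug with no transition from $G(P)$ to $G(P')$.*

**Lemma 5.** *Let $Y:I\to\mathbb R^d$ be twisted and let $\mathbb R^d=P\oplus P'$. There is a $Y$-plug, with base in any given ball about the origin, that has no transition from $P$ to $P'$.*

**Proof.** The size of the base can be adjusted by dilation. Shrink $I$ so that $Y\ne0$. Reversing both $s$ and the vector field exchanges the roles of $P$ and $P'$. Since $d\ge3$, we may therefore assume $\dim P'\le d-2$.

*Step 1: a linear change of directions.* For a row vector $\kappa(s)$ vanishing near the ends of $I$, let $M'=Y\kappa M$, $M(s_-)=\mathrm{Id}$, and $\tilde Y=M^{-1}Y$. We find $\kappa$ such that $M(s_+)$ fixes $P'$ pointwise and the conclusion holds for $\tilde Y$.

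On any subinterval, we can make $\tilde Y$ take prescribed nonzero values $v_i$ at successive points $s_i$. It suffices to steer $M(s_{i-1})v_i$ to $Y(s_i)$ by Lemma 3.

Split $I$ into consecutive intervals $I_1,\dots,I_4$. Choose $\kappa$ first on $I_2$, so that Lemma 4 applies to $Z=M_2^{-1}Y$, where $M_2$ is the transition matrix started at the left end of $I_2$. Write the resulting $G$ as a product of $N$ coordinate slides. Next choose $\kappa$ on $I_1$, and then on $I_3$, so that on each of them $\tilde Y$ runs through $e_1,\dots,e_d$ a total of $N+N_d$ times. On $I_4$, steer a basis of $P'$ back to its initial value.

On $I_2$ we have $\tilde Y=AZ$ for a constant matrix with $\det A>0$. By (S3), choose a product $\tilde A$ of coordinate slides that agrees with $A$ near the base of the $Z$-plug. Transporting that plug by $\tilde A$ gives a $\tilde Y$-plug with no transition from $\tilde AG(P)$ to $\tilde AG(P')$. By (S1), we can precede it on $I_1$ by an approximation of $\tilde AG$, and follow it on $I_3$ by an approximation of the inverse. By (P2)–(P4), sufficiently good approximations leave no transition from $P$ to $P'$.

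*Step 2: cutting off the feedback.* Let $\Xi_0$ be a constant basis of $P'$. Lemma 3 joins $\Xi_0$ to $M\Xi_0$ by steered frames $\Xi_a$ with controls $v_a$. Put
$$\kappa_a=a\kappa+(v_a-a\kappa\Xi_a)\Xi_a^+,\qquad0\le a\le1.$$
Then $\kappa_0=0$ and $\kappa_1=\kappa$, and each transition matrix $M_a(s_+)$ fixes $P'$. Hence the angle between $M_a(s_+)P$ and $P'$ is bounded below.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,0]$ and zero on $[1,\infty)$. Put $a(y)=\chi(\epsilon\log\|y\|)$ and consider the smooth $Y$-plug
$$V_0=\partial_s+Y(s)\,\kappa_{a(y)}(s)\,y .$$
Along its trajectories $\log\|y\|$ changes by $O(1)$, so $a(y)$ changes by $O(\epsilon)$. By Gronwall's inequality, its flow is $y\mapsto M_{a(y)}(s_+)y+O(\epsilon\|y\|)$. For small $\epsilon$, no nonzero point of $P$ is sent to $P'$.

Near $y=0$, the coordinate $M(s)^{-1}y$ turns $V_0$ into $\partial_s$ and $Y$ into $\tilde Y$. It leaves the entering subspace $P$ and the exiting subspace $P'$ unchanged. Insert there a small copy of the plug from Step 1. ∎

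### 5.3 Blocking a Cube

We now lower the dimension of the set of outputs one step at a time, by a grid deformation in the manner of Federer and Fleming [22].

**Lemma 6.** *For every twisted $Y:I\to\mathbb R^d$ and $\epsilon>0$, there is a $Y$-plug with base in $\Omega=(-2,2)^d$, displacement less than $\epsilon$, and no output in $[-1,1]^d$.*

**Proof.** We prove the following statement for $j=d,d-1,\dots,-1$.

> For every subinterval of $I$, compact $Q\subset\Omega$ and $\epsilon>0$, there is a finite union $L$ of affine $j$-planes with this property. For every $\theta>0$, some $Y$-plug on the subinterval has base in $\Omega$, displacement less than $\epsilon$, and all its outputs in $Q$ within $\theta$ of $L$.

For $j=d$ this is trivial. For $j=-1$ the set $L$ is empty, which gives the lemma.

Assume the statement for $j\ge0$. Decrease $\epsilon$ so that the closed $\epsilon$-neighborhood $Q_1$ of $Q$ lies in $\Omega$. Split the subinterval into $I_1,I_2,I_3$, and obtain $L$ from the hypothesis for $(I_1,Q_1,\epsilon/3)$.

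Choose $s_1<\dots<s_d$ inside $I_3$ such that the $Y(s_i)$ form a basis. Use coordinates $z$ defined by
$$y=y_*+\eta\sum_i z_iY(s_i),\qquad\eta\sum_i\|Y(s_i)\|<\epsilon/3 .$$
Let $F$ be the set where at least $j$ coordinates lie in $\mathbb Z+\frac12$. It is a locally finite union of $(d-j)$-planes. For generic $y_*$, the set $L\cap F\cap Q_1$ is finite. Each of its points lies on exactly one plane of each family, and these two planes are complementary.

On $I_2$, place a plug from Lemma 5 at each such point. Use disjoint balls in $\Omega$, of diameter less than $\epsilon/3$, that meet no other planes. By (P1), there is no transition from $L\cap Q_1$ to $F$. By (P2), there is $\theta_0>0$ such that, from points of $Q_1$ within $\theta_0$ of $L$, every output has fewer than $j$ coordinates within $\theta_0$ of $\mathbb Z+\frac12$. For $j=0$ this means there is no output. On $I_1$, use the inductive plug with tolerance $\theta_0$.

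On $I_3$, use (S1) to approximate successively the time-$T$ maps of $-\chi\sin(2\pi z_i)\partial_{z_i}$, where $\chi\ge0$ is supported in $\Omega$ and equals one on $Q_1$. Each changes $z_i$ by less than $1/2$, so the total displacement of the stack is less than $\epsilon$. A transition ending in $Q$ therefore has its intermediate points in $Q_1$. For large $T$ and good approximations, all but at most $j-1$ of its final coordinates are arbitrarily close to integers. The $(j-1)$-planes of the integer grid that meet $Q_1$ thus form the required union, and they do not depend on $\theta$. ∎

### 5.4 Safety Analysis

**Lemma 7.** *Let $[-\tau,\tau]\times S$ be a flow box of $g_1$ in which $g$ is bracket generating. Let $Q\subset\operatorname{Int}S$ be compact and $\epsilon>0$. There is a plug $gk$ in the box, with $k$ continuous and equal to $(1,0)^T$ near its boundary, that has displacement less than $\epsilon$ and no output in $Q$.*

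**Proof.** Put $X=g_1=\partial_s$ and $Y=g_2-ds(g_2)X$. We first make $Y$ twisted along all orbits, adapting the generic controls of Sontag [23] and Coron [8].

Let $u(s)$ be a polynomial of degree at most $2d+1$. Suppose that along an orbit of $X+uY$, a nonzero solution $p(s)\in(\mathbb R^d)^*$ of the adjoint equation annihilates $Y$ on an interval. Consider the fields $W$ obtained from $Y$ by repeated brackets with $X$ and $Y$. They are tangent to the slices $s=\text{const}$, they span them, and
$$(pW)'=p[X,W]+u\,p[Y,W].$$
Since $p\ne0$, there is a $W$ for which $pW$ vanishes on the interval but $p[X,W]$ and $p[Y,W]$ do not both vanish on it. Near some $s_0$ we then have
$$u=-\,p[X,W]\big/p[Y,W].$$
Repeated differentiation expresses the coefficients of $u$ as smooth functions of $(s_0,y(s_0),p(s_0))\in\mathbb R^{2d+1}$. There are countably many $W$, and $u$ has $2d+2$ coefficients. Such polynomials therefore form a null set.

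Choose a small $u$ outside this set. Replace $X$ by $X+\chi uY$, where $\chi$ is supported inside the box and equals one near $[-\tau/2,\tau/2]\times Q$. Straighten the new field by a coordinate change close to the identity. In the new coordinates, $Y(\cdot,y)$ is twisted on $[-\tau/2,\tau/2]$ for all $y$ near $Q$. It suffices to block a small compact neighborhood $Q'$ of $Q$ with arbitrarily small displacement.

Divide $[-\tau/2,\tau/2]$ into $4^d$ intervals, one for each class of $\mathbb Z^d$ modulo $4$. For each interval and each $y_0\in Q'$, take the plug of Lemma 6 for $Y(\cdot,y_0)$, with displacement less than $4^{-d}/2$. By (P2), its coefficients $\lambda,\mu$ still give these properties when $Y(s,y_0)$ is replaced by any uniformly close field. By compactness, finitely many of these plugs suffice.

For small $\eta$ and $\nu\in\mathbb Z^d$ with $\eta(\nu+[-\frac12,\frac12]^d)$ meeting $Q'$, use coordinates $y=\eta(\nu+z)$. The field $\eta Y$ becomes $Y(s,\eta\nu+\eta z)$, which is close to a frozen curve on $z\in[-2,2]^d$. Insert the corresponding plug on the interval assigned to $\nu$. Plugs on the same interval have disjoint bases.

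The total displacement is less than $\eta/2$. If a transition ended in $Q'$, let $\eta\nu$ be a lattice point nearest its end. The transition would leave the interval of $\nu$ inside $\eta(\nu+[-1,1]^d)$, which is impossible. ∎

**Theorem 4.** *Let $n\ge4$. Suppose that near $\partial\mathcal C$ the field $g_1$ does not vanish and $g$ is bracket generating. Then there is a barrier for which (2) keeps a margin and vanishes on any given compact subset of $\operatorname{Int}\mathcal C$.*

**Proof.** Fix a small $\varepsilon>0$. By Lemmas 1 and 2, it suffices to find a continuous $k$ and $\delta>0$ such that no $\delta$-solution of $gk$ goes from $\{h\ge3\varepsilon\}$ to $\{h\le\varepsilon\}$. Call such a curve a *crossing*.

Fix a small $\ell>0$. Choose finitely many closed discs $S_i\subset\{\varepsilon<h<3\varepsilon\}$ transverse to $g_1$, with compact cores $Q_i\subset\operatorname{Int}S_i$, such that every $g_1$-orbit through $\{h=2\varepsilon\}$ meets the interior of a core at a time in $(-\ell,\ell)$.

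The discs can be made disjoint, as in [14]. Each point of a new core can be moved off the earlier discs by an arbitrarily short flow time. So cover the core by small discs and move these by distinct short times. Then thicken all discs to disjoint flow boxes.

For some $\delta_0>0$, every crossing $\delta_0$-solution of $g_1$ meets a core. Otherwise, a sequence of such curves with $\delta_0\to0$ would converge on $[-\ell,\ell]$ to an orbit through $\{h=2\varepsilon\}$. That orbit passes transversally through the interior of a core, and so do all nearby curves.

Set $k=(1,0)^T$ outside the boxes. In each box, use Lemma 7 to block a neighborhood of $Q_i$ with displacement less than $\epsilon$. Suppose $gk$ has a crossing $\delta$-solution for arbitrarily small $\delta$. As in (P1), each visit to a plug occurs during a passage from the entrance face of its box to the exit face. For small $\delta$, the endpoints of this passage are close to a transition.

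Replace each such passage by the straight segment between its endpoints, traversed with $\dot s=1$. If $\epsilon$, and then $\delta$, are small, the result is a crossing $\delta_0$-solution of $g_1$ that avoids every core. This is a contradiction. ∎

## 6 Examples

**Unicycle.** Let $g_1=(\cos\theta,\sin\theta,0)^T$ and $g_2=(0,0,1)^T$ on $\mathbb R^2\times S^1$, identified with an open solid torus in $\mathbb R^3$. This system is contact. The robot must stay in a circular room, and in certain zones its heading must avoid a given arc. After rounding corners, Theorem 2 gives the following.

| Restricted zones | Components of $\partial\mathcal C$ | Euler characteristic of $\mathcal C$ | Margin possible |
|---|---|---|---|
| A disc away from the wall | torus, sphere | $1$ | yes |
| A strip from wall to wall | genus two | $-1$ | no |
| Both, disjoint | genus two, sphere | $0$ | no |

The Euler characteristic tests of [6, 7] exclude strict invariance of the first set and say nothing about the third. A margin is nevertheless possible in the first case, because the sets kept invariant by Lemma 2 are bounded by tori, and impossible in the third. Theorem 3 gives forward invariance of the interior in all three cases.

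**Unicycle with a trailer.** Add an unconstrained, measured trailer angle $\vartheta$ with $\dot\vartheta=u_1\sin(\theta-\vartheta)$. The state space embeds as an open subset of $\mathbb R^4$. Since $[g_1,[g_2,g_1]]=\partial_\vartheta$, the inputs are bracket generating. Theorem 4 gives a margin in all three cases, even when the unknown drift also acts on $\vartheta$. Towing a passive trailer thus removes the obstruction, with the same inputs and the same constraints.

## 7 Conclusions

For two bracket-generating inputs, the safeguarding law of [1] guarantees forward invariance without a relative degree assumption, once its barrier is suitably chosen. A margin can always be kept with four or more states. For contact systems with three states, it can be kept exactly when no boundary component has genus above one.

These are existence results about safety. The barriers are intricate, and stability of the origin is not claimed. We have not determined whether the exponent of $\Lambda$ in Theorem 1 is optimal, or whether Theorem 2 extends to bracket-generating plane fields that are not contact.

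## Appendix: Proof of Lemma 4

Put $r=\dim P'$.

*Step 1: a closed curve.* We construct an embedded, unknotted closed curve $c$ with $\dot c(t)=Z(w_0(t))$, where $w_0$ is smooth and periodic with values in $\operatorname{Int}J$.

Start from the unknotted polygon with edges $e_1,\dots,e_d,-\sum_ie_i$. Consider a corner from direction $Z(s')$ to $Z(s'')$. Choose a smooth $w:[0,\infty)\to\operatorname{Int}J$ equal to $s'$ near zero and to $s''$ on $[1,\infty)$. For smooth $a$ with values in $[\frac12,2]$, put
$$\gamma(t)=\int_0^ta(\tau)e^{\Lambda\tau}Z(w(\tau))\,d\tau .$$
This is a positive multiple of $Z(w(t))+O(1/\Lambda)$. For large $\Lambda$, $\|\gamma\|$ therefore has positive derivative.

Choose $t_0$ so that on $[0,t_0]$ the function $w$ is nonconstant and $Z(w)^TZ(s')>0$. On $(0,t_0]$, $\gamma$ misses the incoming ray $(-\infty,0]Z(s')$. Because $Z$ is twisted, varying $a$ on this interval translates the rest of $\gamma$ by an arbitrary small vector. Since $d\ge3$, a generic translation also misses the ray.

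The union of the ray and $\gamma$ is then embedded and meets each sphere about the origin transversally in two points. It is therefore an unknotted arc in each ball about the origin. Insert a small copy at every corner, and adjust the first $d$ edge lengths slightly to close the curve. The knot type is unchanged. Reparametrizing gives $c$, with some period $T$.

*Step 2: a hyperbolic orbit.* Let $N(s)$ be an orthonormal frame of $Z(s)^\perp$ solving $N'=-Z\,Z'^TN/\|Z\|^2$. The curve $\nu=N^TZ'$ in $\mathbb R^{d-1}$ is twisted. Indeed, $p^T\nu=0$ on an interval makes $Np$ constant and orthogonal to $Z$ there.

Use coordinates $y=c(t)+N(w_0(t))\zeta$ near $c$, and set $w(y)=w_0(t)+\omega(t)\zeta$ for a periodic row vector $\omega$. The field $Z(w(y))$ has $c$ as a closed orbit, with transverse linearization
$$\dot\zeta=\nu(w_0(t))\,\omega(t)\,\zeta. \tag{4}$$
Choose an interval $J'$ traversed by $w_0$ on one pass with $\dot w_0>0$ and on another with $\dot w_0<0$. On both passes $\nu\circ w_0$ is twisted. Since $r\le d-2$, Lemma 3 steers an $r$-frame from $\Xi_0$ to $\Xi_0/2$ on a short part of one pass. Keep it constant elsewhere on $[0,T]$. Its span $E^s$ is an orientable periodic bundle.

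If $(d,r)=(3,1)$, we also arrange that the push-off of $c$ along $E^s$ has linking number zero with $c$. On any subinterval of $J'$ there are two steered loops in $\mathbb R^2\setminus\{0\}$, based at a given vector, whose winding numbers differ by one. To obtain them, take a short solution passing through zero with nonzero velocity, join its ends to the base vector by Lemma 3, and perturb it to either side of zero. Running one loop on the upward pass and the other backward on the downward pass, rescaled if necessary, changes the linking number by either $+1$ or $-1$, as we choose. Repeat on disjoint subintervals.

The feedback generating this frame makes $E^s$ invariant under (4), with multipliers $1/2$. Trivialize $\mathbb R^{d-1}/E^s$ over $[0,T]$ by this flow. An additional feedback $\bar\omega$ vanishing on $E^s$ acts there by $\dot\zeta=\bar\nu\bar\omega\zeta$, where $\bar\nu$ is twisted on each pass by Lemma 3. With a bump function $\chi\ge0$ on one pass, take
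$$W(t)=\epsilon\,\mathrm{Id}+\int_0^t\chi\bar\nu\bar\nu^T,\qquad\bar\omega=\chi\bar\nu^TW^{-1}.$$
The transition matrix is $W(T)/\epsilon$, whose inverse tends to zero with $\epsilon$. For small $\epsilon$, (4) is therefore hyperbolic, with stable bundle $E^s$ and an orientable unstable bundle $E^u$.

For the solution of (4) through $(t,\zeta)$, split as $\zeta_u+\zeta_s$, define
$$q(t,\zeta)=\int_{-\infty}^t\|\zeta_u\|^2-\int_t^\infty\|\zeta_s\|^2 .$$
This periodic quadratic form is positive definite on $E^u$ and negative definite on $E^s$. In a thin tube around $c$, for some $c_1>0$,
$$\nabla q\,Z(w(y))\ge c_1\|\zeta\|^2. \tag{5}$$

*Step 3: placing the subspaces.* Since $\dim P\ge2$, there is a round circle in $P$ through the origin. Its normal bundle splits into the part along $P$ and the part along $P'$. As $c$ is unknotted, some $G\in\mathrm{Diff}_0$ carries this circle to $c$.

Choose equally oriented frames adapted to the transported splitting and to $E^u\oplus E^s$. They differ by a loop in $GL^+_{d-1}$. If $(d,r)=(3,1)$, this loop is contractible because both linking numbers vanish. Otherwise one summand has rank at least two, and twisting its frame makes the loop contractible. A further isotopy near $c$ therefore matches the two splittings. In a sufficiently thin closed tube $\mathcal T$, for some $c_2>0$,
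$$q\ge c_2\|\zeta\|^2\ \text{ on }G(P),\qquad q\le-c_2\|\zeta\|^2\ \text{ on }G(P'). \tag{6}$$

*Step 4: the plug.* Use coordinates $(\tau,y)$ with $\tau=s-w(y)$. The span of $\partial_s$ and $Z(s)$ is the span of $\partial_\tau$ and $\hat Z=Z(w(y)+\tau)\cdot\partial_y$. Let $\chi:\mathcal T\to[0,1]$ be smooth, equal to one near $c$ and zero near $\partial\mathcal T$. On the box $[-\epsilon,\epsilon]\times\mathcal T$, put
$$H=q(y)+\epsilon\big[\chi(y)(\sigma^3-2\sigma)+(1-\chi(y))\sigma\big],\qquad\sigma=\tau/\epsilon .$$
Then $\partial_\tau H>0$ near the boundary of the box. By (6), for small $\epsilon$, $H$ is positive on $G(P)$ at the entrance face and negative on $G(P')$ at the exit face.

By (5), $\hat ZH\ge c_1\|\zeta\|^2-O(\epsilon\|\zeta\|)$. At a point where $H=\hat ZH=0$, it follows that $\zeta=O(\epsilon)$, so $\chi=1$ and $\sigma^3-2\sigma=O(\epsilon)$. Hence $\sigma=O(\epsilon)$ and $\partial_\tau H\ne0$.

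At every zero of $H$, some combination of $\partial_\tau$ and $\hat Z$ therefore increases $H$. A partition of unity gives a $Z$-plug $V$, equal to $\partial_\tau$ near the boundary of the box and outside it, with $VH>0$ on $\{H=0\}$. Take its base inside $\mathcal T$ and containing $c$.

For small $\delta$, a $\delta$-solution cannot pass from $H>0$ to $H<0$ within the box. This excludes transitions from $G(P)$ to $G(P')$ that start in the base. All others are excluded by (P1), because $G(P)\cap G(P')=\{G(0)\}\subset c$. ∎

## References

[1] M. H. Cohen, C. Belta. Safe exploration in model-based reinforcement learning using control barrier functions. *Automatica* 147, 2023. arXiv:2104.08171.

[2] A. D. Ames, X. Xu, J. W. Grizzle, P. Tabuada. Control barrier function based quadratic programs for safety critical systems. *IEEE Trans. Autom. Control* 62, 2017.

[3] L. Lanza, J. Köhler, D. Dennstädt, T. Berger, K. Worthmann. A model-free approach to control barrier functions using funnel control. arXiv:2505.17887.

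[4] L. Lanza, J. Köhler, D. Dennstädt, T. Berger, K. Worthmann. A model-free approach to control barrier functions for higher-order systems. arXiv:2606.04790.

[5] R. W. Brockett. Asymptotic stability and feedback stabilization. In *Differential Geometric Control Theory*, Birkhäuser, 1983.

[6] M. D. Kvalheim, D. E. Koditschek. Necessary conditions for feedback stabilization and safety. arXiv:2106.00215.

[7] M. de Sa, A. D. Ames. Topological obstructions to the existence of control barrier functions. arXiv:2603.18422.

[8] J.-M. Coron. Global asymptotic stabilization for controllable systems without drift. *Math. Control Signals Systems* 5, 1992.

[9] Á. del Pino, T. Shin. Microflexibility and local integrability of horizontal curves. arXiv:2009.14518.

[10] A. Bhowmick. The h-principle for maps transverse to bracket-generating distributions. arXiv:2205.04323.

[11] J. Martínez-Aguinaga, Á. del Pino. Classification of tangent and transverse knots in bracket-generating distributions. arXiv:2210.00582.

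[12] R. Cardona, F. Presas. An h-principle for embeddings transverse to a contact structure. arXiv:2211.03713.

[13] G. S. Jones, J. A. Yorke. The existence and nonexistence of critical points in bounded flows. *J. Differential Equations* 6, 1969.

[14] F. W. Wilson. On the minimal sets of non-singular vector fields. *Ann. of Math.* 84, 1966.

[15] D. Asimov. Round handles and non-singular Morse–Smale flows. *Ann. of Math.* 102, 1975.

[16] J. W. Morgan. Non-singular Morse–Smale flows on 3-dimensional manifolds. *Topology* 18, 1979.

[17] C. Conley. *Isolated Invariant Sets and the Morse Index.* AMS, 1978.

[18] E. Giroux. Convexité en topologie de contact. *Comment. Math. Helv.* 66, 1991.

[19] H. Geiges. *An Introduction to Contact Topology.* Cambridge University Press, 2008.

[20] Y. Eliashberg. Classification of overtwisted contact structures on 3-manifolds. *Invent. Math.* 98, 1989.

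[21] M. S. Borman, Y. Eliashberg, E. Murphy. Existence and classification of overtwisted contact structures in all dimensions. *Acta Math.* 215, 2015.

[22] H. Federer, W. H. Fleming. Normal and integral currents. *Ann. of Math.* 72, 1960.

[23] E. D. Sontag. Universal nonsingular controls. *Systems Control Lett.* 19, 1992.
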